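\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\be}{\boldsymbol{\varepsilon}}
\newcommand{\he}{\hat{\boldsymbol{\varepsilon}}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\eqd}{\overset{\mathcal{D}}{=}}
\newcommand{\tod}{\overset{\mathcal{D}}{\longrightarrow}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\begin{center}
{\bf\large Testing for Heteroscedasticity in High-dimensional Regressions:\\ A Short Proof of the Null Limits}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

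\begin{abstract}
Li and Yao introduced two tests of heteroscedasticity for regressions with many Gaussian covariates, and derived their normal limits under the null from moments of Haar orthogonal matrices. This paper gives an elementary proof of both limits. Rotating the design and the errors together rotates the OLS residual vector, so its direction is uniform on the unit sphere. Each statistic therefore has exactly the law that it has on an i.i.d.\ normal sample, whatever the number of covariates, and the univariate central limit theorem finishes the proof. No moment of a random matrix is computed. The original conditions on the degrees of freedom are not needed: it suffices to have fewer covariates than observations.
\end{abstract}

\section{Introduction}

Suppose that $n$ responses are generated by the linear model
\begin{equation}\label{model}
y_i=X_i\boldsymbol{\beta}+\varepsilon_i,\qquad \varepsilon_i=\sigma_i\eta_i,\qquad i=1,\ldots,n,
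\end{equation}
in which $X_i$ is a row of $p$ covariates, the $\eta_i$ are standard normal, and the scale $\sigma_i$ may vary with $X_i$. The hypothesis to be tested is homoscedasticity,
\begin{equation}\label{hypo}
H_0:\ \sigma_1^2=\cdots=\sigma_n^2=\sigma^2,
\end{equation}
with $\sigma^2>0$ an unknown constant. When $p$ is comparable to $n$, the ordinary least squares (OLS) residuals are dependent and are not close to the errors. A statistic of the residuals can then no longer be analysed by substituting the errors for them.

\citet{LY} proposed two statistics for this situation, an approximate likelihood ratio $T_1$ and a coefficient of variation $T_2$. Their main results, Theorems 1 and 2 of that paper, state that both are asymptotically normal under $H_0$ for a centred Gaussian design. They write the residuals in terms of $n-p$ columns of a Haar matrix, and compute the means and covariances of three residual sums from beta and Dirichlet laws and from more than twenty moment formulas of order up to eight. The joint normality of these dependent sums is attributed to standard theory, and the delta method is then applied.

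Later work has extended the test based on $T_2$. \citet{BPY} proved a central limit theorem for it with a fixed design, symmetric errors and $p/n\to y\in[0,1)$. Their centring and scaling depend on the design, and their proof uses the method of moments with bounds on graph-indexed sums. \citet{Shinkyu} used Lasso residuals instead. Under a sparsity condition these can be replaced by the errors, which reduces the problem to an i.i.d.\ sample.

In this paper we show that for OLS residuals the reduction to an i.i.d.\ sample is an exact identity in law, valid for every $p<n$. This removes the dependence before any moment is computed. What remains, for each statistic, is one average of i.i.d.\ variables.

The ingredients are classical. That a scale-free statistic has the same law under all spherically symmetric distributions is the principle behind the null robustness results of \citet{KE} and \citet{King}. Rotational invariance of a Gaussian design has been used to obtain exact laws for $F$-statistics by \citet{DD}, \citet[Lemma 1]{WWW} and \citet[Proposition 1]{Xia}, and Li and Yao use it to identify their Haar matrix. On an i.i.d.\ sample, $T_1$ is a form of the statistic of \citet{Bartlett} and $T_2+1$ is the sample kurtosis about a known mean. Their limits in that case are not new; the one for $T_2$ is derived, for instance, in the appendix of \citet{Shinkyu}. Our contribution is to apply the invariance to the design and the errors jointly, and so to identify the high-dimensional problem with the classical one. We are not aware of an earlier treatment of the two tests along these lines.

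Section 2 states the two theorems and the one lemma on which they rest. Section 3 discusses the scope of the argument. Complete proofs are in the Appendix.

\section{Main results}

We work with model (\ref{model}) under two assumptions.
\begin{itemize}
\item Assumption (a): The vector $(\eta_1,\ldots,\eta_n)'$ has law $\mathcal N(\mathbf 0,\bI_n)$ and is independent of the covariates.
\item Assumption (b): The rows $X_1,\ldots,X_n$ of the $n\times p$ design matrix $\bX$ are i.i.d.\ $\mathcal N(\mathbf 0,\bS)$, with $\bS$ positive definite.
\end{itemize}
These are Assumptions (a) and (b) of \citet{LY}. We have written out two conventions that are implicit there: the independence of noise and design, and the nonsingularity of $\bS$, without which $(\bX'\bX)^{-1}$ does not exist. The quantities $p$, $\boldsymbol\beta$, $\bS$ and $\sigma$ may all depend on $n$. Put $k=n-p$. Li and Yao further require $\liminf k/n>0$ for $T_1$ and $k\to\infty$ for $T_2$. We require only $k\ge1$.

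With $\be=(\varepsilon_1,\ldots,\varepsilon_n)'$, the OLS residuals $\he=(\hat\varepsilon_1,\ldots,\hat\varepsilon_n)'$ are
\begin{equation}\label{res}
\he=\bQ(\bX)\be,\qquad \bQ(\bX)=\bI_n-\bX(\bX'\bX)^{-1}\bX',
\end{equation}
and $\bQ(\bX)$ is almost surely an orthogonal projection of rank $k$.

\subsection{The approximate likelihood-ratio test}

The first statistic compares the arithmetic and geometric means of the squared residuals:
\begin{equation}\label{defT1}
T_1=\log\frac{\frac1n\sum_{i=1}^n\hat\varepsilon_i^2}{\left(\prod_{i=1}^n\hat\varepsilon_i^2\right)^{1/n}}.
\end{equation}

\begin{theorem}\label{th1}
Let Assumptions (a)-(b) and $H_0$ hold, and let $p=p(n)<n$ be arbitrary. Then, as $n\to\infty$,
\[
\sqrt n\,\bigl(T_1-[\log2+\gamma]\bigr)\tod\mathcal N\left(0,\frac{\pi^2}{2}-2\right),
\]
where $\gamma$ denotes Euler's constant.
\end{theorem}

Since $T_1$ is unchanged when $\he$ is rescaled, only the direction of $\he$ matters. The next lemma gives its law.

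\begin{lemma}\label{lem}
Let Assumptions (a)-(b) and $H_0$ hold with $p<n$, and let $\bxi=(\xi_1,\ldots,\xi_n)'\sim\mathcal N(\mathbf 0,\bI_n)$. Then $\he\ne\mathbf 0$ almost surely, and
\[
\frac{\he}{\|\he\|}\eqd\frac{\bxi}{\|\bxi\|}.
\]
\end{lemma}

In particular, almost surely no residual vanishes, so $T_1$ is well defined.

\subsection{The coefficient-of-variation test}

The second statistic is the squared coefficient of variation of the squared residuals:
\begin{equation}\label{defT2}
T_2=\frac{\frac1n\sum_{i=1}^n(\hat\varepsilon_i^2-\bar m)^2}{\bar m^2}
=\frac{\frac1n\sum_{i=1}^n\hat\varepsilon_i^4}{\bar m^2}-1,
\qquad \bar m=\frac1n\sum_{i=1}^n\hat\varepsilon_i^2 .
\end{equation}

\begin{theorem}\label{th2}
Let Assumptions (a)-(b) and $H_0$ hold, and let $p=p(n)<n$ be arbitrary. Then, as $n\to\infty$,
\[
\sqrt n\,(T_2-2)\tod\mathcal N(0,24).
\]
\end{theorem}

This statistic is also a function of $\he/\|\he\|$, so Lemma \ref{lem} serves for both theorems.

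\section{Conclusion and discussion}

By Lemma \ref{lem}, the null law of $(T_1,T_2)$ depends on $n$ alone. The convergence in both theorems is therefore uniform in $p$, and finite-sample critical values can be simulated from $n$ standard normal variables without fitting a regression. This also explains the stable sizes in Table 1 of \citet{LY}: for a given $n$ and either of the two tests, all the entries estimate the same number.

Discarding the length of $\he$ at the outset does more than shorten the calculation. The original proof of Theorem \ref{th2} passes through a bivariate normal limit for $(\sum\hat\varepsilon_i^4,\sum\hat\varepsilon_i^2)$. That intermediate limit fails when $k\to\infty$ with $k=o(\sqrt n)$, because of the fluctuations of $\|\he\|$; see Appendix \ref{remark}. The theorem itself remains true in this range.

Like the original theorems, ours concern the null law averaged over the design. They make no claim for a fixed design or for a model with an intercept. Nor do they imply power for small $k$. Indeed, when $k=1$ the direction of $\he$ is determined up to sign by $\bX$, and neither statistic carries information on the errors.

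\appendix
\section{Technical proofs}

With $\bxi$ as in Lemma \ref{lem}, put $W_i=\xi_i^2$ and $\bar W=\frac1n\sum_{i=1}^nW_i$. The $W_i$ are independent copies of a $\chi^2_1$ variable $W$, whose first four moments are $1,3,15,105$. In particular $E(\bar W-1)^2=2/n$, so
\begin{equation}\label{small}
\bar W\to1\quad\text{and}\quad\sqrt n\,(\bar W-1)^2\to0\qquad\text{in probability.}
\end{equation}

\subsection{Proof of Lemma \ref{lem}}

Given $\bX$, the variable $\|\he\|^2/\sigma^2$ is $\chi^2_k$ with $k\ge1$. Hence $\he\neq\mathbf 0$ almost surely.

Fix an $n\times n$ orthogonal matrix $\bA$. We can write $\bX=\mathbf Z\bS^{1/2}$, where the columns of $(\mathbf Z,\be/\sigma)$ are independent $\mathcal N(\mathbf 0,\bI_n)$ vectors. Multiplying each column by $\bA$ preserves their joint law, so $(\bA\bX,\bA\be)\eqd(\bX,\be)$. By (\ref{res}), $\bQ(\bA\bX)=\bA\bQ(\bX)\bA'$. Therefore
\[
\bA\he=\bQ(\bA\bX)\,\bA\be\eqd\bQ(\bX)\,\be=\he .
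\]
Thus the unit vectors $\bu=\he/\|\he\|$ and $\bv=\bxi/\|\bxi\|$ both have orthogonally invariant laws.

There is only one such law on the unit sphere, by the following standard argument. Take $\bu$ and $\bv$ independent. By invariance, their characteristic functions at $\bt\in\mathbb R^n$ depend only on $\|\bt\|$. Conditioning on $\bv$ for the first equality and on $\bu$ for the second, we get
\[
E\,e^{\mathrm i\,\bt'\bu}=E\,e^{\mathrm i\,\|\bt\|\,\bv'\bu}=E\,e^{\mathrm i\,\bt'\bv}.
\]
Hence $\bu\eqd\bv$. \qed

\subsection{Proof of Theorem \ref{th1}}

By Lemma \ref{lem} we may replace $\he$ by $\bxi$ in (\ref{defT1}), which gives
\[
T_1\eqd\log\bar W-\frac1n\sum_{i=1}^n\log W_i
=\frac1n\sum_{i=1}^n(W_i-1-\log W_i)+(\log\bar W-\bar W+1).
\]
Since $\log x-x+1=O((x-1)^2)$ as $x\to1$, the last term is $o_p(n^{-1/2})$ by (\ref{small}).

It remains to find the mean and variance of $W-1-\log W$. Integration against the $\chi^2_1$ density gives the moment generating function of $\log W$,
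\[
M(s)=E\,W^s=2^s\,\Gamma(s+\tfrac12)/\Gamma(\tfrac12),\qquad s>-\tfrac12 .
\]
The function $\psi=\Gamma'/\Gamma$ satisfies $\psi(\frac12)=-\gamma-2\log2$ and $\psi'(\frac12)=\pi^2/2$ \citep[6.3.3 and 6.4.4]{AS}. The first two derivatives of $\log M$ at $0$ are thus
\[
E\log W=-\gamma-\log2,\qquad \var(\log W)=\pi^2/2 .
\]
Differentiating $M(s+1)=(2s+1)M(s)$ at $0$ gives
\[
\cov(W,\log W)=M'(1)-M'(0)=2.
\]
So $W-1-\log W$ has mean $\gamma+\log2$ and variance $2+\pi^2/2-4=\pi^2/2-2$. The central limit theorem for i.i.d.\ variables and Slutsky's lemma yield the result. \qed

\subsection{Proof of Theorem \ref{th2}}

By Lemma \ref{lem} we may replace $\he$ by $\bxi$ in (\ref{defT2}), which gives
\[
T_2-2\eqd\frac{\frac1n\sum_{i=1}^nW_i^2-3\bar W^2}{\bar W^2}
=\frac{\frac1n\sum_{i=1}^n(W_i^2-6W_i+3)-3(\bar W-1)^2}{\bar W^2}.
\]
The variable $W^2-6W+3$ has mean $3-6+3=0$ and variance
\[
E(W^4-12W^3+42W^2-36W+9)=105-180+126-36+9=24 .
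\]
The central limit theorem for i.i.d.\ variables, (\ref{small}) and Slutsky's lemma yield the result. \qed

\subsection{A remark on the unnormalised sums}\label{remark}

This remark justifies a comment in Section 3 and is not used in the proofs above. Take $\sigma=1$, write $S_j=\sum_i\hat\varepsilon_i^{\,j}$, and let $k\to\infty$. Lemma 2 of \citet{LY} asserts that $(S_4,S_2)$, centred and standardised by an explicit covariance matrix, tends to $\mathcal N(\mathbf 0,\bI_2)$. To the centred combination
\[
L=S_4-\frac{3k(k+2)}{n+2}-\frac{6k}{n+2}(S_2-k)
\]
that matrix assigns the variance $24k^4/n^3+72k^3\{n^{-2}-(n+2)^{-2}\}=O(k^4/n^3)$. The assertion therefore implies $L=O_p(k^2n^{-3/2})$.

On the other hand, $S_2\sim\chi_k^2$ and $S_4=S_2^2(T_2+1)/n$. By Theorem \ref{th2}, $S_4=3S_2^2/(n+2)+O_p(k^2n^{-3/2})$, and so
\[
L=\frac{6k}{n+2}\left\{\frac{(S_2-k)^2}{2k}-1\right\}+O_p(k^2n^{-3/2}).
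\]
The term in braces would then be $O_p(k/\sqrt n)$. Since it converges in law to $\chi_1^2-1$, this is impossible when $k=o(\sqrt n)$.

\end{document}
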